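# A short convergence proof for the periodically restarted SR1 method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The periodically restarted symmetric rank-one (SR1) method of Ferreira-Mendonça, Lopes and Martínez is a solver for nonlinear systems, designed for the optimality conditions of equality-constrained minimization. Its authors showed that it eventually takes unit steps and converges superlinearly to a solution. They assume a bounded level set on which the Jacobian is nonsingular, and Lipschitz continuity of the Jacobian on a convex set containing that level set. This paper gives a short, self-contained proof. The iterates and the quasi-Newton matrices are shown to converge before the limit is known to be a solution, and one line-search argument then yields both global convergence and unit steps. The proof requires only that the system be continuously differentiable and that the Jacobians at the restart points have uniformly bounded inverses.

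**Key-words:** Nonlinear systems, symmetric rank-one update, nonmonotone line search, superlinear convergence.

## 1 Introduction

The Lagrange conditions of an equality-constrained problem form a square nonlinear system with a symmetric Jacobian. To accelerate an Augmented Lagrangian algorithm, Ferreira-Mendonça, Lopes and Martínez [4] solve this system by taking a Newton direction every $p$ iterations and safeguarded SR1 directions in between. Step lengths come from a nonmonotone line search of the kind studied in [1, 5]. Their main result, Theorem 2.4 of [4], gives eventual unit steps and superlinear convergence. It assumes that a level set of the residual is bounded, that the Jacobian is nonsingular on it, and that the Jacobian is Lipschitz on a convex set containing it.

The proof in [4], the only one known to us, has four stages:

1. Limit points are solutions.
2. The whole sequence converges.
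3. The quasi-Newton matrices converge.
4. Unit steps are accepted and the rate is superlinear.

Stages 1, 2 and 4 rely, respectively, on Theorem 1, Lemma 2 and Theorem 3 of Birgin, Krejić and Martínez [1]. Stage 3 expands the error of the SR1 matrix into several terms and bounds them using Lipschitz continuity.

A different order removes most of this work. The steps are summable, so the iterates converge to some point. The matrices then converge to the inverse Jacobian at that point, whether or not it is a solution. For this it suffices to bound the size of each correction, with no error expansion. Consequently, backtracking eventually stops, and this forces the limit to be a solution. No separate global convergence theorem is needed, and the Lipschitz hypothesis is never used.

Several ingredients come from earlier work. Controlling step lengths by the decrease of the residual, and examining the last rejected trial step, are familiar from the analysis of damped and inexact Newton methods; see Eisenstat and Walker [3]. The closest precedent for our first step is due to Morini, Porcelli and Toint [7], who obtain convergence of the iterates under a similar line search without knowing that the limit is a solution (see also [6, Theorem 5.1]). The uniform bound on the SR1 matrices, and the idea of carrying their accuracy from a restart through $p-1$ updates, are in [4]. The final passage from convergent matrices to a superlinear rate is classical [2, 8]. Our contribution is the arrangement just described, together with the use of inequality (9) below in place of the error expansion. None of the cited results is invoked in the proofs.

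Section 2 recalls the algorithm and contains the proofs. Section 3 comments on the hypotheses.

**Notation**

- $\|\cdot\|$ is any fixed norm on $\mathbb{R}^N$, and $\|\cdot\|_2$ is the Euclidean norm. Matrices carry the induced norms.
- $J(x)$ is the Jacobian of $F$ at $x$, and $F_k=F(x_k)$.
- $x_k\to x_*$ *superlinearly* means that $\|x_{k+1}-x_*\|\le\varepsilon_k\|x_k-x_*\|$ for all large $k$, with $\varepsilon_k\to0$.

## 2 The restarted SR1 method

Throughout, $F:\mathbb{R}^N\to\mathbb{R}^N$ is continuously differentiable, and we seek a solution of $F(x)=0$. For the minimization of $f(z)$ subject to $h(z)=0$, one takes $x=(z,\lambda)$ and lets $F$ be the gradient of $f(z)+\lambda^Th(z)$. This structure will not be needed.

Fix an integer $p\ge1$, constants $\gamma,c_1\in(0,1)$ and $0<\tau_{\min}\le\tau_{\max}<1$, and positive numbers $\eta_k$ with $\eta=\sum_{k\ge0}\eta_k<\infty$. Starting from $x_0\in\mathbb{R}^N$, the method of [4] performs the following steps for $k=0,1,2,\dots$

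**Algorithm 2.1.**

**Step 1.** *(Direction)* If $p$ divides $k$, restart with $H_k=J(x_k)^{-1}$, or with $H_k=I$ if $J(x_k)$ is singular. In all cases, put $d_k=-H_kF_k$.

**Step 2.** *(Backtracking)* Start with $\alpha=1$. Until

$$\|F(x_k+\alpha d_k)\|\le(1-\alpha\gamma)\|F_k\|+\eta_k \tag{1}$$

holds, replace $\alpha$ by a number in $[\tau_{\min}\alpha,\tau_{\max}\alpha]$. Call the accepted value $\alpha_k$, and put

$$s_k=\alpha_kd_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=F_{k+1}-F_k,\qquad u_k=s_k-H_ky_k.$$

**Step 3.** *(Update)* If $p$ does not divide $k+1$, put

$$H_{k+1}=\begin{cases}H_k+\dfrac{u_ku_k^T}{u_k^Ty_k}&\text{if }|u_k^Ty_k|>c_1\|u_k\|_2\max\{\|u_k\|_2,\|y_k\|_2\},\\[2mm] H_k&\text{otherwise.}\end{cases} \tag{2}$$

### 2.1 Convergence results

Step 2 terminates because, as $\alpha\to0$, the two sides of (1) tend to $\|F_k\|$ and $\|F_k\|+\eta_k$. If some $F_k$ vanishes, the iterates remain at $x_k$ with unit step lengths. The arguments below cover this case too.

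We use three elementary facts. First, adding the accepted inequalities (1) gives, for every $k$,

$$\|F_k\|+\gamma\sum_{j<k}\alpha_j\|F_j\|\le\|F_0\|+\eta. \tag{3}$$

Second, whenever (2) changes the matrix, its safeguard gives $y_k\ne0$ and

$$\|H_{k+1}-H_k\|_2=\frac{\|u_k\|_2^2}{|u_k^Ty_k|}\le\frac1{c_1}\min\left\{1,\frac{\|u_k\|_2}{\|y_k\|_2}\right\}. \tag{4}$$

Third, by the fundamental theorem of calculus,

$$F(x+s)-F(x)=G(x,s)\,s,\qquad\text{where } G(x,s)=\int_0^1J(x+ts)\,dt. \tag{5}$$

The function $G$ is continuous, and $G(x,0)=J(x)$.

Our only further hypothesis is that, for some constant $c$,

$$J(x_{jp})\text{ is nonsingular and }\|J(x_{jp})^{-1}\|\le c\qquad(j=0,1,2,\dots). \tag{6}$$

We begin with the convergence of the iterates and the matrices.

**Theorem 2.1.** *If a sequence produced by Algorithm 2.1 satisfies (6), then it has a limit $x_*$, the matrix $J_*=J(x_*)$ is nonsingular, and $H_k\to J_*^{-1}$.*

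*Proof.* Each $H_k$ differs from one of the inverses in (6) by at most $p-1$ corrections. By (4), each correction has Euclidean norm at most $1/c_1$. Hence $M=\sup_k\|H_k\|$ is finite, and (3) gives

$$\sum_k\|s_k\|\le M\sum_k\alpha_k\|F_k\|<\infty. \tag{7}$$

So $s_k\to0$ and $\{x_k\}$ has a limit $x_*$. By (6), $\|v\|\le c\|J(x_{jp})v\|$ for every vector $v$. Letting $j\to\infty$ shows that $J_*$ is nonsingular. Thus

$$\lim_{j\to\infty}H_{jp+\ell}=J_*^{-1} \tag{8}$$

holds for $\ell=0$.

Put $G_k=G(x_k,s_k)$, so that $y_k=G_ks_k$ and $G_k\to J_*$. For large $k$, the matrix $G_k$ is nonsingular and $u_k=(G_k^{-1}-H_k)y_k$. If, in addition, $p$ does not divide $k+1$, then

$$\|H_{k+1}-H_k\|_2\le\frac1{c_1}\|G_k^{-1}-H_k\|_2. \tag{9}$$

This follows from (4) when the matrix changes, and is trivial otherwise.

Suppose that (8) holds for some $\ell<p-1$. Along $k=jp+\ell$, the right side of (9) tends to zero, so (8) holds for $\ell+1$. By induction it holds for $\ell=0,\dots,p-1$, which means that $H_k\to J_*^{-1}$. □

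The line search now identifies the limit as a solution.

**Theorem 2.2.** *If a sequence produced by Algorithm 2.1 satisfies (6), then $\alpha_k=1$ for all large $k$, its limit satisfies $F(x_*)=0$, and the convergence is superlinear.*

*Proof.* The continuous function $(x,s,H)\mapsto I-G(x,s)H$ vanishes at $(x_*,0,J_*^{-1})$. By Theorem 2.1, there are $r>0$ and $k_0$ such that

$$\|I-G(x_k,s)H_k\|\le1-\gamma\qquad\text{whenever }k\ge k_0\text{ and }\|s\|\le r.$$

Let $k\ge k_0$ and $\alpha\in(0,1]$. By (5),

$$F(x_k+\alpha d_k)=(1-\alpha)F_k+\alpha\,[\,I-G(x_k,\alpha d_k)H_k\,]F_k.$$

If $\|\alpha d_k\|\le r$, the right side has norm at most $(1-\alpha\gamma)\|F_k\|$, so (1) holds. Every rejected $\alpha$ therefore has $\|\alpha d_k\|>r$.

If $\alpha_k<1$, then $\alpha_k$ is at least $\tau_{\min}$ times the last rejected value, so $\|s_k\|>\tau_{\min}r$. Since $s_k\to0$, we conclude that $\alpha_k=1$ for all large $k$. Now (3) gives $F_k\to0$, and hence $F(x_*)=0$.

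Finally, put $e_k=x_k-x_*$. By (5), $F_k=G(x_*,e_k)e_k$. Thus, for large $k$,

$$e_{k+1}=e_k-H_kF_k=[\,I-H_kG(x_*,e_k)\,]e_k.$$

The matrix in brackets tends to $I-J_*^{-1}J_*=0$, so the convergence is superlinear. □

The last statement contains Theorems 2.3 and 2.4 of [4], with the Lipschitz hypothesis of the latter removed.

**Theorem 2.3.** *Suppose that $L=\{x\in\mathbb{R}^N:\|F(x)\|\le\|F(x_0)\|+\eta\}$ is bounded and that $J$ is nonsingular on $L$. Then every sequence produced by Algorithm 2.1 from $x_0$ converges superlinearly to a zero of $F$, and $\alpha_k=1$ for all large $k$.*

*Proof.* By (3), all iterates lie in $L$. This set is compact, so the continuous function $\|J(x)^{-1}\|$ is bounded on it. Hence (6) holds, and Theorem 2.2 applies. □

## 3 Final remarks

Condition (6) is also the hypothesis of Theorem 2.2 of [4], where it yields only conclusions about limit points, should any exist. The proof above shows that it already implies convergence to a solution, eventual unit steps and a superlinear rate.

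Condition (6) is strictly weaker than the level-set hypothesis. For example, take $F(x)=x^2-1$, $x_0=2$ and $p=1$. Each iterate lies between its predecessor and the predecessor's Newton point, hence in $[1,2]$, so (6) holds. However, $L$ contains the singular point $0$.

The SR1 formula enters the proofs only through the upper bound in (4). Neither symmetry nor the secant equation is used. Under the same hypotheses, the three theorems therefore hold for any update that obeys this bound, including the rule that keeps $H_k$ fixed between restarts.
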